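# A step size rule with an exact dimension-free rate for the affine scaling algorithm on large Gaussian semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling algorithm can converge to a non-optimal point of a semidefinite program. Yet on the random problems tested by Qian, Liao and Sun, it reached high accuracy in a nearly constant number of iterations. We study this phenomenon for Gaussian problems with a trace constraint and $m\sim\gamma n^2/2$ constraints, where $0<\gamma<1$. The algorithm starts at the identity and moves a fraction $\tau_k$ of the way to the boundary at step $k$. For any fractions, the relative error after $k$ steps has a deterministic limit as $n\to\infty$. If an initial phase of short steps, independent of the dimension and the accuracy, is followed by fractions at most $1/2$, this limit is within a constant factor of the universal lower bound $\prod_{j<k}(1-\tau_j)$. In particular, any fixed accuracy $\varepsilon$ can be reached in $\log_2(1/\varepsilon)+O_\gamma(1)$ iterations, without centering, with probability tending to one. For fractions slightly larger than $1/2$, the rate of the lower bound is not attained. On the analogous random linear programs, any fixed number of iterations makes asymptotically no progress.

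**Keywords** Affine scaling · Semidefinite programming · Probabilistic analysis · Free probability

**Mathematics Subject Classification** 90C22 · 90C51 · 60B20 · 46L54

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. It has dimension $N=n(n+1)/2$ and inner product $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. We consider the semidefinite programming (SDP) problem

$$\min\ f(X)=C\bullet X\quad\text{s.t.}\quad A_i\bullet X=A_i\bullet I\ \ (i=1,\dots,m),\quad X\succeq0,\tag{P}$$

where $A_1=I$ and the other data are random. Let $f^*$ be its optimal value, and let $L=\{D:A_i\bullet D=0\text{ for all }i\}$. At a feasible point $X\succ0$, the affine scaling direction $D(X)$ is determined by

$$D(X)\in L,\qquad X^{-1}D(X)X^{-1}+C\in L^\perp .\tag{1}$$

With $\rho(X)=\sup\{\rho:X+\rho D(X)\succ0\}$, the long step algorithm is

$$X_0=I,\qquad X_{k+1}=X_k+\tau_k\rho(X_k)D(X_k),\qquad0<\tau_k<1.\tag{2}$$

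Since $X_k+\rho(X_k)D(X_k)$ is feasible, the relative error satisfies

$$\varepsilon_k^{(n)}:=\frac{f(X_k)-f^*}{f(I)-f^*}\ \ge\ \prod_{j<k}(1-\tau_j).\tag{3}$$

The same bound holds for any other choice of search directions.

Affine scaling goes back to Dikin [8]. For a fixed linear program and a constant fraction $\tau\le2/3$, Tsuchiya and Muramatsu [17] proved convergence with asymptotic ratio $1-\tau$. For SDP, Muramatsu [11] showed that constant fractions can lead to a non-optimal limit. Renegar and Sondjaja [15] obtained a polynomial method by changing the direction. Qian, Liao and Sun [14] kept the direction and proved global convergence, without a rate, under a vanishing cap on the steps.

The experiments in [14] show more than that theory explains. With $\tau=1/2$, nine of the ten families of random problems in their Table 3 reach accuracy $10^{-6}$ in 22.8 to 25.05 iterations on average, while $n$ ranges from 20 to 200. The lower bound (3) is about 20 iterations. We therefore ask: *on large random SDPs, does affine scaling attain (3) up to a constant factor, and for which fractions?*

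For Gaussian data with $m/N\to\gamma\in(0,1)$, we prove the following.

- For all fractions and each fixed $k$, the error $\varepsilon^{(n)}_k$ converges in probability to a number $\varepsilon_k$ (Theorem 2).
- If an initial phase of short steps is followed by any fractions at most $1/2$, then $\varepsilon_k\le K(\gamma)\prod_{j<k}(1-\tau_j)$. This includes every sufficiently small constant fraction (Theorem 3(i)).
- If the initial phase is followed by a constant fraction $\tau$ slightly above $1/2$, convergence is linear but strictly slower than $(1-\tau)^k$ (Theorem 3(ii)).

For the diagonal analogue of (P), in contrast, $\varepsilon^{(n)}_k\to1$ for every fixed $k$ (Theorem 4). In all these results, $n\to\infty$ before $k\to\infty$.

Earlier probabilistic iteration bounds for interior point methods grow with the dimension. For random linear programs they include $O(\sqrt n\log n)$ in [19] and $O(n\log n)$ in [3], both for exact termination. Condition numbers of random conic problems are studied in [1,2], and the recent preprints [20,21] concern optimal rank, stability and polynomial solvability for random SDPs. We know of no earlier rate for (2) on random SDPs.

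Our passage to the limit uses the conditioning method of Bolthausen [5] and of Bayati and Montanari [4]. The closest work in technique is the free-probabilistic state evolution of Chen and El Alaoui [7] for a message passing algorithm. Here each step solves a linear system, the step length depends on an extreme eigenvalue, and the estimates in the limit must be uniform in $k$. Truncated semicircle laws like that of our limiting solution appear in the replica predictions of [9]. The role of $1/2$ in logistic recursions arising from affine scaling is familiar; see [6].

From now on, $\operatorname{tr}$ is the *normalized* trace, $\langle F,G\rangle=\operatorname{tr}(F^*G)$, $|F|=\langle F,F\rangle^{1/2}$, and $\|F\|$ is the operator norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma$, unless stated otherwise. "With high probability" means with probability tending to one.

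Section 2 introduces a limiting problem and studies its affine scaling direction. Section 3 proves convergence to that problem. The step size rule is given in Sect. 4 and analyzed in Sect. 5. Section 6 treats the diagonal case, Sect. 7 returns to the experiments, and Sect. 8 concludes.

## 2 Properties of the affine scaling direction

Except in Sect. 6, we make two assumptions.

**Assumption 1** The matrices $C,A_2,\dots,A_m$ are independent and drawn from the Gaussian orthogonal ensemble (GOE).

**Assumption 2** $\gamma_n:=m/N\to\gamma\in(0,1)$, and the fractions $\tau_k$ do not depend on $n$.

Let $P_n$ be the orthogonal projection onto $L$. Replacing $C$ by $P_nC/|P_nC|$ and $f$ by $\langle C,\cdot\rangle$ changes neither (2) nor (3), and we do so. Then $L$ is a uniformly random subspace of the traceless matrices, and $C$ is a uniformly random unit vector in $L$. Put $c=\sqrt{\gamma(1-\gamma)}$.

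### The limiting problem

Let $g_0,g_1,\dots$ be free standard semicircular variables [12]. Let $\mathcal P$ be the algebra of their real polynomials, and let $\mathcal A$ and $L^2$ be its completions in $\|\cdot\|$ and $|\cdot|$. The self-adjoint part of $L^2$ splits orthogonally as $\mathbb R\oplus\mathcal G\oplus\mathcal N$, where $\mathcal G$ is the closed span of the $g_j$. We write $F=\operatorname{tr}F+F_{\mathcal G}+F_{\mathcal N}$ accordingly.

The symmetrized Wick products of degree at least two give an orthonormal basis of $\mathcal N$ that spans $\mathcal N\cap\mathcal P$. Infinitely many of them involve only $g_0$. We can therefore list them as $v_1,v_2,\dots$ so that $v_j$ involves only $g_0,\dots,g_{j-1}$. Let $s:\mathcal N\to\mathcal G$ be the isometry with $sv_j=g_j$. Put $C=g_0$, and define an orthogonal projection $P$, with range $\mathcal L$, by

$$P1=0,\quad PC=C,\quad Pv=(1-\gamma)v+c\,sv,\quad P(sv)=cv+\gamma\,sv\qquad(v\in\mathcal N).\tag{4}$$

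The limiting problem is to minimize $\langle C,X\rangle$ over $X\in(1+\mathcal L)\cap\mathcal A$ with $X\succeq0$. Formulas (1) and (2) apply to it, with $X\succ0$ meaning positive and invertible.

We recall some standard facts [12,18]. Every unit vector $\xi\in\mathcal G$ has the semicircle law $\mu$ on $[-2,2]$, and orthogonal vectors of $\mathcal G$ are free. If $U_j$ are the orthonormal polynomials of $\mu$, then

$$\langle U_i(\xi),U_j(\xi')\rangle=\delta_{ij}\langle\xi,\xi'\rangle^j$$

for unit $\xi,\xi'\in\mathcal G$. The divided difference $\varphi^{[1]}$ of $\varphi=\sum\varphi_jU_j$ has mean $\varphi_1$ and second moment $\sum j\varphi_j^2$ under $\mu\otimes\mu$.

For $\eta\in\mathcal G$, let $\partial_\eta:\mathcal P\to L^2\otimes L^2$ be the derivation with $\partial_\eta g_j=\langle\eta,g_j\rangle\mathbf 1$. Here $\mathbf 1=1\otimes1$ and $F(A\otimes B)G=FA\otimes BG$. We have

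$$\langle\eta,F\rangle=\langle\partial_\eta F,\mathbf 1\rangle,\qquad \partial_\eta\varphi(\xi)=\langle\eta,\xi\rangle\,\varphi^{[1]}(\xi\otimes1,1\otimes\xi).\tag{5}$$

The adjoint of $\partial_\eta$ is defined on $\mathcal P\otimes\mathcal P$, so $\partial_\eta$ is closable.

### An algebra on which $P$ is bounded

Let $\mathcal K$ be the set of $\eta\in\mathcal G$ such that $|\langle\eta,\xi\rangle|\le|\xi|+\|s^*\xi\|$ for all $\xi\in\mathcal G\cap\mathcal P$. Call $\eta'\in\mathcal G$ a *successor* of $\eta$ if, for some $y\in\mathcal P\otimes\mathcal P$ with $|y|\le1$,

$$\langle\eta',\xi\rangle=\langle y,\partial_\eta s^*\xi\rangle\qquad(\xi\in\mathcal G\cap\mathcal P).$$

Define $[F]=\sup|\partial_\eta F|$, where $\eta$ runs over $\mathcal K$ and all its iterated successors. By construction,

$$[\xi]=\max\Big\{\sup_{\eta\in\mathcal K}|\langle\eta,\xi\rangle|,\ [s^*\xi]\Big\}\qquad(\xi\in\mathcal G\cap\mathcal P).\tag{6}$$

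Induction on $j$ shows that $[g_j]<\infty$. Let $\mathcal B$ be the completion of $\mathcal P$ in $\|\cdot\|+[\cdot]$. It is a Banach algebra by the Leibniz rule, and it embeds in $\mathcal A$ by closability. For self-adjoint $x$ and a polynomial $\varphi$ we have $[\varphi(x)]\le\|\varphi'\|_\infty[x]$, with the supremum over an interval containing the spectrum. Hence $\mathcal B$ is closed under smooth functional calculus.

If $B\in\mathcal A$ is self-adjoint with normalized trace norm at most one, then $sB_{\mathcal N}\in\mathcal K$. Thus $\|s^*\xi\|\le[\xi]$. By (5), both $[F_{\mathcal G}]$ and $[F_{\mathcal N}]$ are at most $[F]$. Therefore the component maps, $s$, $s^*$ and $P$ are bounded in the norm of $\mathcal B$, and (6) extends to $\mathcal G\cap\mathcal B$.

**Lemma 1** *Let $\psi=\sum\psi_jU_j$ satisfy $0\le\psi^{[1]}\le1$ and $\psi_1=\gamma$, with $0<\psi^{[1]}<1$ on a set of positive measure. Put $\varphi=(\psi-\psi_0-\gamma U_1)/c$ and $q=(1-|\varphi|^2)^{1/2}$. Then $\lambda_\psi:=|\varphi^{[1]}|<1$ and $q\ge2^{-1/2}$. There is a unit vector $g_\psi\in\mathcal G\cap\mathcal B$ such that $s^*g_\psi=\varphi(g_\psi)$ and*

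$$\psi(g_\psi)-\psi_0\in\mathcal L,\qquad P(\psi(g_\psi)-g_\psi)=(1-\gamma)qC.\tag{7}$$

*For a second such function $\tilde\psi$, we have $|g_{\tilde\psi}-g_\psi|\lesssim|\tilde\psi-\psi|/(1-\lambda_\psi)$.*

*Proof* We have $c^2\lambda_\psi^2=c^2-\iint\psi^{[1]}(1-\psi^{[1]})<c^2$ and $|\varphi|^2\le\lambda_\psi^2/2$. For unit $\xi,\xi'\in\mathcal G$,

$$|\varphi(\xi)-\varphi(\xi')|^2=2\sum_j\varphi_j^2(1-\langle\xi,\xi'\rangle^j)\le\lambda_\psi^2|\xi-\xi'|^2.$$

So $\xi\mapsto-qC+s\varphi(\xi)$ is a contraction of the unit sphere of $\mathcal G$. Let $g_\psi$ be its fixed point. The perturbation bound follows from the contraction property, and (7) follows from (4).

Let $\xi_i$ be the iterates of this map starting from $g_0$. They lie in $\mathcal B$, because $\varphi$ is a uniform limit of polynomials with uniformly bounded derivatives. By (5) and (6), the numbers $[\xi_i]$ are bounded, and

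$$[\xi_{i+1}-\xi_{j+1}]\le\lambda_\psi[\xi_i-\xi_j]+o(1)\qquad(i,j\to\infty).$$

Hence the iterates are Cauchy in $\mathcal B$. □

The function $\theta\mapsto\int(u-\theta)_+u\,d\mu$ decreases from 1 to 0 on $[-2,2]$, with nonzero derivative in the interior. Let $\theta$ be the point where it equals $\gamma$. Apply Lemma 1 to $\psi_\infty(u)=(u-\theta)_+$, and put

$$g=g_{\psi_\infty},\qquad Z=g-\theta=Z_+-Z_-.$$

By (7), $X^*=Z_+/\operatorname{tr}Z_+$ is feasible and $S^*=Z_-/((1-\gamma)q)$ lies in $C+\mathcal L^\perp$. These elements of $\mathcal B$ are complementary. Hence the optimal value is $-\operatorname{tr}S^*$, and the relative error of a feasible $X$ is

$$\varepsilon(X)=\langle Z_-,X\rangle/\operatorname{tr}Z_-.\tag{8}$$

Define $[\cdot]_0$ in the same way as $[\cdot]$, starting from $\mathcal K_0=\mathcal K\cap g^\perp$. It satisfies (6) with $\mathcal K_0$ in place of $\mathcal K$. Since $s^*g$ is a function of $g$, all successors remain orthogonal to $g$. *Functions of $Z$ are therefore constants for the derivations defining $[\cdot]_0$.* If $\eta\in\mathcal K$, then $\eta-\langle\eta,g\rangle g$ lies in a fixed multiple of $\mathcal K_0$. Consequently, $\|s^*\xi\|\lesssim[\xi]_0+|\xi|$.

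The next lemma turns mean square estimates into operator norm estimates.

**Lemma 2** *Let $\zeta\in\mathcal B$ be self-adjoint and $w=(P-\gamma)\zeta$. Let $T$ be a self-adjoint contraction of $L^2\otimes L^2$ with $|T\mathbf 1|\le c\lambda$, where $\lambda<1$. Suppose that, for every $\eta$ in the definition of $[\cdot]$, the remainder $R_\eta=\partial_\eta w-T\partial_\eta\zeta$ satisfies $|\langle R_\eta,\mathbf 1\rangle|\le d_0$ and $|R_\eta|\le d_1$. Then, with constants depending on $\gamma$ and $\lambda$,*

$$\|\zeta\|+[\zeta_{\mathcal N}]\lesssim|\zeta|+d_0+|\langle T\mathbf 1,\mathbf 1\rangle|\,[\zeta],\tag{9}$$

$$[\zeta]\lesssim\|\zeta\|+[\zeta_{\mathcal N}]+\|w\|+d_1.\tag{10}$$

*The same statement holds for $[\cdot]_0$.*

*Proof* By (4),

$$w_{\mathcal G}=c\,s\zeta_{\mathcal N}+(1-\gamma)\langle\zeta,C\rangle C,\qquad w_{\mathcal N}=c\,s^*\zeta_{\mathcal G}+(1-2\gamma)\zeta_{\mathcal N}.$$

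Also $\partial_\eta\zeta=\langle\eta,\zeta\rangle\mathbf 1+\partial_\eta\zeta_{\mathcal N}$ and $[C]\le1$. Pairing $\partial_\eta w$ with $\mathbf 1$ gives

$$c[s\zeta_{\mathcal N}]\le c\lambda[\zeta_{\mathcal N}]+|\zeta|+d_0+|\langle T\mathbf 1,\mathbf 1\rangle|[\zeta].$$

The first term can be absorbed because $[\zeta_{\mathcal N}]\le[s\zeta_{\mathcal N}]$. Since $\|\zeta_{\mathcal N}\|\lesssim[s\zeta_{\mathcal N}]+|\zeta|$ and $\|\zeta-\zeta_{\mathcal N}\|\le3|\zeta|$, we obtain (9).

The formula for $w_{\mathcal N}$ gives $\|s^*\zeta_{\mathcal G}\|\lesssim\|w\|+\|\zeta\|$ and

$$c[s^*\zeta_{\mathcal G}]\le c\lambda[\zeta_{\mathcal G}]+2[\zeta_{\mathcal N}]+d_1.$$

Now (6) yields (10). □

For $x\succ0$, a function of two variables $(x,x')$ defines an operator by letting $x$ act by left multiplication and $x'$ by right multiplication. We use

$$J=\frac{xx'}{1+xx'},\qquad M=\frac{\sqrt{xx'}}{1+xx'}.$$

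These operators satisfy

$$\|MF\|\le\tfrac12\|F\|,\qquad\|JF\|\lesssim(1+\|\log x\|)\|F\|.\tag{11}$$

Indeed, both are functions of $v=\log x+\log x'$. The function $M=\frac12\operatorname{sech}(v/2)$ is the Fourier transform of a positive measure of mass $1/2$, and $dJ/dv$ is a Schwartz function. The operator $e^{itv}:F\mapsto x^{it}Fx^{it}$ is an isometry within $2|t|\|\log x\|$ of the identity. Fourier inversion gives (11).

On any compact interval in $(0,\infty)$ containing the spectrum, a double Chebyshev expansion gives polynomials $\varphi_i,\psi_i$ with

$$JF=\sum_i\varphi_i(x)F\psi_i(x),\qquad\sum_i\|\varphi_i\|_{C^1}\|\psi_i\|_{C^1}<\infty.\tag{12}$$

The same holds for $M$. Finally, if $\zeta=D+\Lambda$ with $D\in\mathcal L$ and $\Lambda\in\mathcal L^\perp$, then any self-adjoint operator $J$ satisfies

$$\langle(P-J)\zeta,D-\Lambda\rangle=\langle D,(1-J)D\rangle+\langle\Lambda,J\Lambda\rangle.\tag{13}$$

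**Theorem 1** *If $X\in\mathcal B$ and $X\succ0$, then $D\mapsto P(X^{-1}DX^{-1})$ is an isomorphism of $\mathcal L\cap\mathcal B$. On the set of such $X$, the map $D(X)$ is smooth and $\rho(X)D(X)$ is locally Lipschitz in $\mathcal B$.*

*Proof* Choose $\beta>0$ so that the operator $J$ of $x=\beta X$ has $\langle J\mathbf 1,\mathbf 1\rangle=\gamma$. As in Lemma 1, $|(J-\gamma)\mathbf 1|<c$. For $F\in\mathcal L$, the equation $P(X^{-1}DX^{-1})=F$ is equivalent to

$$(P-J)\zeta=\beta^{-2}JF,\qquad D=P\zeta.\tag{14}$$

Let $J_t=\gamma+t(J-\gamma)$ for $0\le t\le1$, and suppose that $(P-J_t)\zeta=G$ in $\mathcal B$. The constants below may depend on $X$, but not on $t$. By (13), $|\zeta|\lesssim|G|$.

We apply Lemma 2 with $T=J_t-\gamma$. By (12), the remainder consists of $\partial_\eta G$, the terms $t(\partial_\eta\varphi_i(x))\zeta\psi_i(x)$, and their mirror images. Thus $d_1\lesssim[G]+\|\zeta\|$. In the pairing with $\mathbf 1$, the factor $\zeta\psi_i(x)$ can be moved to the other side, so $d_0\lesssim[G]+|\zeta|$. Now (9) and (10) give

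$$\|\zeta\|+[\zeta]\lesssim\|G\|+[G].$$

The operator $P-\gamma$ is invertible on the self-adjoint part of $\mathcal B$. By the method of continuity, so is $P-J$.

Smoothness of $D(X)$ follows. Since $D(X)$ is nonzero and traceless, $1/\rho(X)=\lambda_{\max}(-X^{-1/2}D(X)X^{-1/2})$ is positive. It is also locally Lipschitz. □

## 3 The limit of large dimension

Convergence of spectral distributions is not enough for (2), because a single outlying eigenvalue can change $\rho$. We need convergence of norms.

In this section, GOE matrices have off-diagonal variance $1/n$. We use Schultz's theorem [16]: for independent GOE matrices $\Gamma_j$ and a fixed polynomial $p$, we have $\|p(\Gamma)\|\to\|p(g_0,g_1,\dots)\|$ in probability. By Wick's formula, the normalized traces converge with error $O_{\mathbb P}(1/n)$.

Put $c_n=\sqrt{\gamma_n(1-\gamma_n)}$ and $W=(P_n-1+\gamma_n)/c_n$. Then $(P_n-\gamma_n)W=c_n$.

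**Lemma 3** *Suppose $P_n$ has been evaluated at boundedly many matrices, each chosen from $C$ and the previous answers. Let $\mathcal V$ be the span of $I$, $C$, these matrices and their images. Let $w\perp\mathcal V$ be a unit vector determined by this information. On an enlarged probability space there is a GOE matrix $\Gamma$, independent of this information, such that conditionally*

$$\mathbb P(|Ww-\Gamma|>\delta)\le Ke^{-\delta^2n^2/K}\qquad(0<\delta<1),$$

*where $K$ does not depend on $n$.*

*Proof* The space $\mathcal V$ is invariant under $P_n$. The conditional law of $P_n$ is invariant under rotations fixing $\mathcal V$. On $\mathcal V^\perp$ it is therefore a uniform projection of relative rank $1-\gamma_n+O(1/N)$. Hence

$$P_nw=\beta w+\sqrt{\beta(1-\beta)}\,u,$$

where $\beta$ has the corresponding beta law and $u$ is an independent uniform unit vector orthogonal to $\mathcal V$ and $w$. Realize $u$ as the normalized projection of $\Gamma$. The claim follows from chi-square tail bounds. □

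Define $G_0=C$ and $G_j=Wv_j(G_0,\dots,G_{j-1})$. We claim that $|G_j-\Gamma_j|=O_{\mathbb P}(1/n)$ for independent GOE matrices $\Gamma_j$. If this holds below $j$, then the Gram matrix of

$$I,\ G_0,\ v_1(G),\ G_1,\ \dots,\ G_{j-1},\ v_j(G)$$

is the identity up to $O_{\mathbb P}(1/n)$, and Lemma 3 gives the claim for $j$.

Since $\|\cdot\|\le\sqrt n\,|\cdot|$, the norms and traces of polynomials in the $G_j$ converge to their values in $\mathcal A$. Moreover, $P_n$ acts on $I,C,v_j(G),G_j$ exactly as in (4), with $\gamma_n$ in place of $\gamma$.

We now go beyond polynomials. Write $(L,C)=O(L_0,C_0)$, where $(L_0,C_0)$ is fixed and $O$ is a Haar rotation of the traceless matrices. Fix an integer $k$. A *family* is a sequence of matrix-valued maps $F_n(O,\sigma)$ on $\Omega_n\times[-1,1]^k$, where $\mathbb P(\Omega_n)\to1$. We require $\Omega_n$ to be invariant, and $F_n$ equivariant, under conjugation of the data by $SO(n)$. The parameter $\sigma$ will absorb the randomness of the step lengths.

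Put $d=\|O-O'\|+\|\sigma-\sigma'\|_\infty$, and let a prime denote evaluation at $(O',\sigma')$. Let $\operatorname{lip}F$ be the infimum of those $a$ for which $|F|\le a$ and $|F-F'|\le ad$ hold after shrinking $\Omega_n$ to another such sequence of events.

**Lemma 4** *Suppose that $\mathbb P(\Omega_n)\ge3/4$, $|F|\le a$ and $\|F-F'\|\le a\sqrt n\,d$. For $n\ge n_0(k)$, we have $\sup_\sigma\|F\|\le K_*a$ on $\Omega_n$ outside an invariant event of probability at most $e^{-n}$. Here $K_*$ is absolute.*

*Proof* Fix $\sigma$ and unit vectors $u,v\in\mathbb R^n$. Equivariance gives

$$\mathbb E\,1_{\Omega_n}(u^TFv)^2\le\mathbb E\,1_{\Omega_n}|F|^2\le a^2.$$

So an $a\sqrt n$-Lipschitz extension of $u^TFv$ to all rotations has a median of modulus at most $3a$.

A function on $SO(N-1)$ that is 1-Lipschitz in the Frobenius metric deviates from its median by $t$ with probability at most $2e^{-c_1Nt^2}$, for an absolute $c_1>0$ [10]. Our function therefore deviates by $ta$ with probability at most $2e^{-c_1nt^2/2}$. Take a union bound over $1/4$-nets for $u,v$ and an $n^{-1/2}$-net for $\sigma$. □

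It follows that $\operatorname{lip}(FG)\lesssim\operatorname{lip}F\,\operatorname{lip}G$. Clearly $\operatorname{lip}(P_nF)\le3\operatorname{lip}F$. Let $\mathcal C$ consist of the families with $\inf_{p\in\mathcal P}\operatorname{lip}(F-p(G))=0$.

By Lemma 4 and Schultz's theorem, $\|p\|\le K_*\operatorname{lip}p(G)$. Thus each $F\in\mathcal C$ has a limit $\hat F\in\mathcal A$, and its norm and trace converge in probability to those of $\hat F$, uniformly in $\sigma$. The class $\mathcal C$ is closed under sums, products and $P_n$, and taking limits respects these operations. The same is true of smooth functional calculus, because $|\varphi(X)-\varphi(X')|\le\|\varphi'\|_\infty|X-X'|$.

**Lemma 5** *If $X\in\mathcal C$ is symmetric and $\hat X\succ0$, then $D(X)\in\mathcal C$, and its limit is $D(\hat X)$.*

*Proof* Constants in this proof may depend on $X$. Choose $\beta$ for $\hat X$ as in Theorem 1, and form $J$ and $J_t$ from the matrix $\beta X$. By (13), $(P_n-J_t)^{-1}$ is uniformly bounded for $|\cdot|$.

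*Step 1.* We show that there is a $K$ with the following property for every fixed $t\in[0,1]$ and $\delta>0$. With high probability, for all $\sigma$ and all unit $v\in\mathbb R^n$, the matrix

$$Y_v=(P_n-J_t)^{-1}(\sqrt n\,vv^T)$$

is within $\delta$, in $|\cdot|$, of a matrix of operator norm at most $K$.

At the cost of an arbitrarily small change in $Y_v$, we may replace $X$ by a polynomial $p(G)$ and shift $J_t$ so that its normalized trace on $\mathcal S^n$ is $\gamma_n$. Condition on the evaluations that define $p(G)$. Then $T=(J_t-\gamma_n)/c_n$ is fixed, bounded and traceless. With high probability, its normalized Hilbert–Schmidt norm is at most some $\lambda<1$ independent of $t$ and $\delta$.

Fix $v$, and put $w_1=\sqrt n\,vv^T$ and $w_{i+1}=TWw_i$. For every $l$,

$$Y_v=c_n^{-1}\sum_{i\le l}Ww_i+(P_n-J_t)^{-1}w_{l+1}.\tag{15}$$

The space revealed so far has an almost orthonormal basis of bounded operator norm. The projection of $w_1$ onto it is therefore $O(n^{-1/2})$.

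Suppose that $w_i$ is nearly orthogonal to the revealed space. Lemma 3 shows that $Ww_i$ is near $|w_i|\Gamma$ for a new GOE matrix $\Gamma$. By Gaussian concentration:

- $T\Gamma$ is nearly orthogonal to the revealed space, to $w_i$ and, since $T$ is traceless, to $\Gamma$;
- $|T\Gamma|\le(1+\lambda)/2$;
- $\Gamma$ is near the operator norm ball of radius 3.

Thus $w_{i+1}$ is nearly orthogonal to the enlarged space, and the argument can be repeated. For fixed $l$ and any fixed tolerance in $|\cdot|$, these statements fail with probability at most $e^{-c_2n^2}$, for some $c_2>0$.

Choose first $l$ and then the tolerance. Formula (15) proves the claim for this $v$, with $K$ depending only on $\gamma$ and $\lambda$. A net of $e^{O(n)}$ vectors covers all $v$.

*Step 2.* Let $F$ be a symmetric family with $\operatorname{lip}F<1$, and put $\zeta=(P_n-J_t)^{-1}F$. Then $|\zeta|\lesssim1$ and

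$$(P_n-J_t)(\zeta-\zeta')=F-F'-(P_n-P_n')\zeta'+(J_t-J_t')\zeta'.\tag{16}$$

By (12), every $Y$ satisfies

$$|\langle Y,(J_t-J'_t)\zeta'\rangle|\lesssim d\min\{\|Y\||\zeta'|,\ |Y|\|\zeta'\|\}.$$

Suppose that $\|\zeta\|\le R$ on $\Omega_n\times[-1,1]^k$. Pairing (16) with $Y_v$ and using Step 1, we get

$$\|\zeta-\zeta'\|\lesssim\sqrt n\,d\,(1+\delta R).$$

For small $\delta$, Lemma 4 improves $R$ to $O(1)+R/2$, at a cost of $e^{-n}$ in probability. Start with $R=O(\sqrt n)$ and repeat $O(\log n)$ times. This gives $\|\zeta\|\lesssim1$. Then (16) gives $\operatorname{lip}\zeta\lesssim1$, uniformly in $t$.

*Step 3.* The operator $(P_n-\gamma)^{-1}$ preserves $\mathcal C$. By (12), $J$ preserves $\mathcal C$ and is bounded for $\operatorname{lip}$. Step 2 lets us pass from $t=0$ to $t=1$ through finitely many Neumann series, each convergent for $\operatorname{lip}$. Hence $(P_n-J)^{-1}$ preserves $\mathcal C$, and (14) gives $D(X)\in\mathcal C$. Its limit satisfies (1), whose solution is unique. □

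**Theorem 2** *Under Assumptions 1 and 2, for any fractions in $(0,1)$ and every fixed $k$,*

$$\varepsilon_k^{(n)}\to\varepsilon_k:=\varepsilon(\hat X_k)\quad\text{in probability},$$

*where $\hat X_k$ is the $k$th iterate of (2) for the limiting problem.*

*Proof* Put $\alpha_j=\tau_j\rho(\hat X_j)$. Suppose inductively that the actual step lengths converge in probability to $\alpha_j$ for $j<k$. Choose $\delta_n\to0$ so that they are within $\delta_n$ of these values with high probability.

By Lemma 5, the iterates with step lengths $\alpha_j+\delta_n\sigma_j$ form families in $\mathcal C$ with limits $\hat X_j$. Their directions also lie in $\mathcal C$. The convergence is uniform in $\sigma$, so the actual iterate satisfies $f(X_k)\to\langle C,\hat X_k\rangle$ and $\rho(X_k)\to\rho(\hat X_k)$. This completes the induction.

It remains to treat $f^*$. For $\delta>0$, approximate $(1-\delta)X^*+\delta$ and $S^*+\delta$ in $\mathcal B$ by self-adjoint polynomials $p$ and $p'$. If the approximations are close enough, the matrices

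$$X=I+P_np(G),\qquad S=C+(1-P_n)p'(G)$$

are positive definite with high probability. Weak duality gives $-\operatorname{tr}S\le f^*\le f(X)$. Letting $\delta\to0$, we obtain $f^*\to-\operatorname{tr}S^*<0$ in probability. □

## 4 The step size rule

The rule involves two constants, $\tau_*\in(0,1/2]$ and $T_*>0$, which depend only on $\gamma$.

**Step 1 (initial phase).** While $\sum_{j<k}\tau_j<T_*$, choose any $\tau_k\in(0,\tau_*]$.

**Step 2 (main phase).** Afterwards, choose any $\tau_k\in(0,1/2]$.

A constant fraction $\tau\le\tau_*$ obeys this rule. So does the choice of $\lceil T_*/\tau_*\rceil$ steps with fraction $\tau_*$, followed by steps with fraction $1/2$.

In this section and the next we work in the limiting problem. Let $\kappa(z)=(z+\sqrt{z^2+4})/2$, so that $\kappa-1/\kappa=z$.

**Lemma 6** *For every sufficiently large $b$, one can choose $\tau_*$ and $T_*$ so that the point $X$ at the end of the initial phase has the following property. With $x=\kappa(bZ)$ and $\Delta=b(\operatorname{tr}Z_+)x^{-1/2}Xx^{-1/2}-1$,*

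$$\|\Delta\|\lesssim b^{-1/2},\qquad[\Delta]_0\lesssim1.$$

*Proof* For $b>0$, let $\psi_b(u)=\kappa(b(u-\theta_b))/b$. Here $\theta_b$ is the unique number for which $\psi_b^{[1]}$ has mean $\gamma$. Put $\tilde g=g_{\psi_b}$ and $\tilde x=b\psi_b(\tilde g)$. By (7), the point $\tilde X=\tilde x/\operatorname{tr}\tilde x$ is feasible and

$$P(\tilde X^{-1})=tC,\qquad t=(1-\gamma)q\,b\operatorname{tr}\tilde x.$$

The number $t$ depends continuously on $b$ and runs from 0 to $\infty$. For each $t$, this equation has at most one feasible solution, by strict monotonicity of $X\mapsto-X^{-1}$. By Theorem 1 and the implicit function theorem, these points form a smooth curve in $\mathcal B$ that starts at 1 and has tangent $D$.

The iteration (2) is Euler's method for the locally Lipschitz field $\rho D$. The flow of this field reaches $\tilde X$ at some finite time $T_*$. For small $\tau_*$, the initial phase therefore ends arbitrarily close to $\tilde X$ in $\mathcal B$. It suffices to prove the estimates for $X=\tilde X$.

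Since $0\le\kappa(z)-z_+\lesssim(1+|z|)^{-1}$, the distance between $\psi_b$ and $(u-\theta_b)_+$ in $L^2(\mu)$ is $O(b^{-3/2})$. Hence $|\theta_b-\theta|\lesssim b^{-3/2}$, and Lemma 1 gives $|\tilde g-g|\lesssim b^{-3/2}$. So $b(\tilde g-\theta_b)$ and $bZ$ differ by $O(b^{-1/2})$ in operator norm.

Along the segment between them, $\dot\kappa=J\dot z$ and $\kappa^{-1/2}\dot\kappa\,\kappa^{-1/2}=M\dot z$. By (11),

$$\|x^{-1/2}\tilde xx^{-1/2}-1\|\lesssim b^{-1/2},\qquad\|\tilde x-bZ_+\|\lesssim1.$$

These bounds give the first estimate.

By (5), $[\Delta]_0\lesssim b[\tilde g]_0$ and $[s^*\tilde g]_0=\lambda_{\psi_b}[\tilde g]_0$. Since $\lambda_{\psi_b}<1$, (6) gives

$$[\tilde g]_0=\sup_{\eta\in\mathcal K_0}|\langle\eta,\tilde g-g\rangle|\le|\tilde g-g|+\frac{\|(\tilde x-bZ_+)_{\mathcal N}\|}{cb}\lesssim\frac1b.$$

This proves the second estimate. □

## 5 The rate of the affine scaling algorithm

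Long steps take the iterates away from the central path. We compare them instead with a scalar recursion driven by $Z$.

Let $b_0\ge2$ and $r_k\in(0,1)$. Define numbers $b_k$ and functions of $Z$ by

$$b_{k+1}=\frac{b_k}{\sqrt{1-r_k}},\qquad z_k=b_kZ,\qquad\omega_k=1+|z_k|,$$

$$x_0=\kappa(z_0),\qquad h_k=\frac{x_k(x_k-z_k)}{1+x_k^2},\qquad x_{k+1}=\frac{x_k(1-r_kh_k)}{\sqrt{1-r_k}}.\tag{17}$$

In pointwise statements about these functions, bars denote absolute values. A prime denotes evaluation at a second spectral value of $Z$, which acts on the right. Let $J_k,M_k$ be the operators of $x_k$, and put

$$w_k=-x_kz_k,\qquad o_k=\max(w_k-1)_+,\qquad E_k=1-h_k-h_k',$$

$$Q_k=\frac{1-r_k+r_k(1-J_k)E_k}{\sqrt{(1-r_kh_k)(1-r_kh_k')}}.$$

We omit the index $k$ when it is clear.

**Lemma 7** *There are absolute constants $\nu_1>0$ and $p\in(0,1/4)$ such that the following statements hold, with absolute implied constants, as long as $r_k\le1/2+\nu_1$.*

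(i) *We have $x_k\asymp\omega_k$ for $Z\ge0$ and $x_k\asymp1/\omega_k$ for $Z\le0$. Also $0<h_k\le1+o_k$, $o_0=0$, and*

$$o_{k+1}\le\max\{(1-r_k/10)o_k,\ 5(r_k-\tfrac12)_+^2\}.$$

(ii) *For $Z<0$, we have $|h_k-1|\le|w_k-1|\lesssim\omega_k^{-p}$. With $\Theta_k=\omega_k^{-p}+\omega_k'^{-p}$, we have pointwise*

$$|M_kE_k|+|J_k-\psi_\infty^{[1]}|\lesssim\Theta_k.$$

(iii) *Pointwise, $|Q_k|\le(1-r_k)^p$. For $j\le k$ and $F\in\mathcal A$,*

$$\|Q_{k-1}\cdots Q_jF\|\lesssim(\log b_k)(b_j/b_k)^{2p}\|F\|.$$

*Proof* Proof of (i). Put $a=x^2/(1+x^2)$ and $\pi=x(x-z)$. Then $h=(1-a)\pi=a+(1-a)w$, and (17) gives

$$\frac{\pi_{k+1}}{\pi_k}=\frac{(1-rh)(1-ra)}{1-r}=1+\frac{r(1-a)(1-\pi(1-ra))}{1-r},$$

$$w_{k+1}-1=\beta_k(w_k-1),\qquad\beta_k=1-\frac{r\,w}{(1-r)(1+x^2)}.\tag{18}$$

Inductively, $h\le1+5\nu_1^2$. For small $\nu_1$, the ratio $\pi_{k+1}/\pi_k$ therefore lies in $[1/3,3]$. It is at least 1 when $\pi\le1$, and at most 1 when $\pi\ge3$. Since $\pi_0=1$, we get $1/3\le\pi\le9$. This gives the estimates for $x$, including $x^2\le9$ when $Z\le0$.

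The sign of $w$ is preserved. If $w>1$, then $\beta_k\le1-r/10$. If $0\le w\le1$, then $h\ge w$, so

$$w_{k+1}\le\frac{w(1-rw)}{1-r}\le1+5(r-\tfrac12)_+^2.$$

Finally, $w_0=1-x_0^2<1$. This proves (i) and closes the induction.

Proof of (ii). If $z\le-1$, then $w\ge1/12$, and so $|\beta_k|\le1-r/120$. For small $p$, the quantity $|z_k|^p|w_k-1|$ is therefore nonincreasing once $z_k\le-1$. It is bounded at the first such index. This proves the first assertion.

For $Z\ge0$ we have $h\lesssim\omega^{-2}$, and $x=z(1+O(z^{-2}))$ when $z\ge1$. The second assertion is trivial if $|z|\le1$ or $|z'|\le1$, so assume otherwise. If $z,z'$ have the same sign, then $M$ and $|J-\psi_\infty^{[1]}|$ are $O((\omega\omega')^{-1/2})$. If $z>0>z'$, then

$$|E|\lesssim\Theta,\qquad xx'=\frac z{|z'|}\,e^{O(\Theta)},\qquad\psi_\infty^{[1]}=\frac z{z+|z'|}.$$

The assertion follows in both cases.

Proof of (iii). The numerator of $Q$ is $1-ry$, where $y=J+(1-J)(h+h')$. If it is negative, then $|Q|=O(\nu_1)$. Otherwise, assume $h\ge h'$ and consider three cases.

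- If $h+h'\le1$, then $y\ge h+h'$, so $Q^2\le1-ry$. Either $x,x'\ge1$ and $J\ge1/2$, or $h\ge1/6$. Thus $y\ge1/6$.
- If $h+h'>1$ and $h'\le3/4$, then $y\ge1$, so $Q^2\le(1-r/4)(1+O(\nu_1^2r))$.
- If $h'>3/4$, then $1-J\ge1/12$ and $y\ge25/24$. Thus $Q\le(1-25r/24)/(1-rh)$.

For small $\nu_1$, we conclude that $|Q|\le1-r/50$.

Differentiation of (17) gives

$$\frac{d\log x_{k+1}}{dZ}=Q_k(Z,Z)\frac{d\log x_k}{dZ}+\frac{r_kb_kx_k}{(1+x_k^2)(1-r_kh_k)}.$$

The last term is $O(r_kb_k/\omega_k)$, and $b_k/\omega_k$ increases with $k$. Hence, for $j\le k$, the derivatives of $\log x_j$ and $h_j$ are $O(b_k/\omega_k)$. For a small absolute $\delta$, we can therefore split the spectrum of $Z$ into $O(\log b_k)$ intervals on which all these functions oscillate by at most $\delta$.

The quotient $(Q_j-1)/r_j$ is a uniformly bounded analytic function of $(\log x_j+\log x_j',h_j,h_j')$ in a complex neighborhood of fixed width. Expand it in a power series on a pair of intervals. On the corresponding block of $F$, the operator $Q_j$ then differs from one of its scalar values by an operator of norm $O(\delta r_j)$ for $\|\cdot\|$. So it contracts each block by the factor $1-r_j/100$, which is at most $(1-r_j)^p$ for small $p$.

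The norm of a block matrix is at most the number of block rows times the largest norm of a block. This proves (iii). □

**Lemma 8** *In the setting of Lemma 7, $|\zeta|\lesssim|(P-J_k)\zeta|$ for every self-adjoint $\zeta\in L^2$.*

*Proof* By (13), it suffices to prove $\langle D,(1-J)D\rangle\gtrsim|D|^2$ on $\mathcal L$ and $\langle\Lambda,J\Lambda\rangle\gtrsim|\Lambda|^2$ on $\mathcal L^\perp$.

Let $\mu_+=\mu((\theta,2])$, and let $\bar u>\max\{0,\theta\}$ be the conditional mean of $\mu$ on this interval. The kernel $\psi_\infty^{[1]}$ equals 1 on $(\theta,2]^2$ and is positive on mixed pairs. Hence $\mu_+^2<\gamma$. Also

$$\int_\theta^2(u-\bar u)^2d\mu=\gamma-\mu_+\bar u(\bar u-\theta)<\gamma.$$

Fix $\delta>0$ and $\gamma'<\gamma$ so that $\Pi=1_{\{Z>-\delta\}}$ satisfies $(\operatorname{tr}\Pi)^2\le\gamma'$ and $|\Pi(g-\bar u)|^2\le\gamma'$. For $\xi=ag+\xi'\in\mathcal G$ with $\xi'\perp g$, freeness gives

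$$|\Pi(\xi-a\bar u)\Pi|^2=a^2|\Pi(g-\bar u)|^2+(\operatorname{tr}\Pi)^2|\xi'|^2\le\gamma'|\xi|^2.$$

For $D\in\mathcal L$, (4) gives $\operatorname{tr}D=0$ and $|D_{\mathcal G}|^2\ge\gamma|D|^2$. Pairing $D$ with $\xi-a\bar u$, we find

$$\sqrt\gamma\,|D|\le|D_{\mathcal G}|\le\sqrt{\gamma'}\,|D|+O(|D-\Pi D\Pi|).$$

By Lemma 7(i), $1-J\gtrsim1$ whenever one spectral argument is at most $-\delta$. This proves the first inequality.

For $\Lambda\in\mathcal L^\perp$, we have $|\Lambda_{\mathcal G}|^2=(1-\gamma)|\Lambda-\operatorname{tr}\Lambda|^2$. Repeat the argument with $-Z$, $1-\gamma$ and $J$ in place of $Z$, $\gamma$ and $1-J$. It gives

$$|\Lambda|^2\lesssim\langle\Lambda,J\Lambda\rangle+(\operatorname{tr}\Lambda)^2.$$

Finally, $\operatorname{tr}\Lambda=\langle\Lambda,X^*\rangle$, and $J\gtrsim1$ on the block supporting $X^*$. So the last term is also $O(\langle\Lambda,J\Lambda\rangle)$. □

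We now connect (17) with the algorithm. Restart the index at the end of the initial phase, and let $b_0$ be the number $b$ of Lemma 6. Put $U_k=(\operatorname{tr}Z_+)X_k\in Z_++\mathcal L$. Let $V_k$ be the positive multiple of $-X_k^{-1}D(X_k)X_k^{-1}$ that lies in $Z_-+\mathcal L^\perp$. Then (2) reads

$$U_{k+1}=U_k-r_kb_k^2U_kV_kU_k,\qquad r_k=\frac{\tau_k}{\lambda_k},\qquad\lambda_k=b_k^2\lambda_{\max}(U_k^{1/2}V_kU_k^{1/2}).$$

We use these $r_k$ in (17). Define $\Delta,H,\zeta,\chi\in\mathcal B$ by

$$bU=x^{1/2}(1+\Delta)x^{1/2},\qquad H=b\,x^{1/2}Vx^{1/2},$$

$$\zeta=(bU-b^3UVU-z_+)-(bV-z_-),\qquad\chi=\Delta-\Delta H-H\Delta-\Delta H\Delta.$$

The two brackets in $\zeta$ lie in $\mathcal L$ and $\mathcal L^\perp$, and $bU-b^3UVU=x^{1/2}(1-H+\chi)x^{1/2}$. Applying $M$ to the definition of $\zeta$ gives

$$Y:=H-h=J\chi-M\zeta.\tag{19}$$

Substituting this into the first bracket gives

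$$(P-J)\zeta=e+M\chi,\qquad e=x(1-h)-z_+.\tag{20}$$

By Lemma 7(i), $e$ is pointwise $O(1/\omega)$. Finally, write

$$\chi=E\Delta+\tilde\chi,\qquad\tilde\chi=-\Delta Y-Y\Delta-\Delta(h+Y)\Delta.$$

The update of $U$ becomes

$$\Delta_{k+1}=Q_k\Delta_k+r(1-rh)^{-1/2}\big((1-J)\tilde\chi+M\zeta\big)(1-rh)^{-1/2}.\tag{21}$$

**Lemma 9** *Let $b_0$ be sufficiently large, depending only on $\gamma$. Suppose that $\tau_k\le1/2+\nu_1/2$ after the initial phase. Then, for all $k$,*

$$0<r_k\le\tfrac12+\nu_1,\qquad\|\Delta_k\|\le b_k^{-p/2},\qquad\lambda_k=\max h_k+O(b_k^{-p/3}).$$

*Proof* Put $[F]_\Theta=\sup|\Theta\,\partial_\eta F|$, with $\eta$ as in $[\cdot]_0$. We prove by induction that

$$\|\Delta_k\|\le b_k^{-p/2},\quad|\Delta_k|\le K_1b_k^{-p},\quad[\Delta_k]_{\Theta_k}\le K_1,\quad[\Delta_k]_0\le K_2.\tag{22}$$

We choose $K_1$, then $K_2\ge K_1$, and then $b_0$. Implied constants do not depend on these choices. The symbol $o(1)$ refers to $b_0\to\infty$ and is uniform in $k$. Lemma 6 gives (22) for $k=0$. Assume (22) up to index $k$, and put $\ell=\log b_k$.

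*The nonlinear terms.* Use (11), (19), the Leibniz rule and $\ell\|\Delta\|=o(1)$. After absorbing small terms, we get

$$\|Y\|\lesssim\ell\|\Delta\|+\|\zeta\|,\qquad\|\tilde\chi\|\lesssim\|\Delta\|(\ell\|\Delta\|+\|\zeta\|),$$

$$|Y|\lesssim|\Delta|+|\zeta|,\qquad|\tilde\chi|\lesssim\|\Delta\|(|\Delta|+|\zeta|),$$

$$[Y]_0\lesssim(1+\|\zeta\|)K_2+[\zeta]_0,\qquad[\tilde\chi]_0\lesssim(\ell\|\Delta\|+\|\zeta\|)K_2+\|\Delta\|[\zeta]_0.$$

The tensor $M\mathbf 1$ has operator norm at most $1/2$. Moving the undifferentiated factors onto it gives an estimate involving only their mean square norms:

$$|\langle\partial_\eta\tilde\chi,M\mathbf 1\rangle|\lesssim(|Y|+|\Delta|)[\Delta]_0+|\Delta|[Y]_0.\tag{23}$$

*The mean square norm of $\zeta$.* The density of $\mu$ is bounded. Hence $|e|\lesssim b^{-1/2}$ and $|\omega^{-p}|+|\Theta\mathbf 1|\lesssim b^{-p}$. Lemma 7(ii) gives $|ME\Delta|\lesssim b^{-p}\|\Delta\|$. By Lemma 8 and (20),

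$$|\zeta|\lesssim b^{-p}+\|\Delta\|(|\Delta|+|\zeta|).$$

Therefore $|\zeta|\lesssim b^{-p}$.

*The operator norm of $\zeta$.* Apply Lemma 2 to (20), with the seminorm $[\cdot]_0$ and $T=J-\gamma$. By Lemmas 1 and 7(ii), $|T\mathbf 1|\le c\lambda$ for a fixed $\lambda<1$, and $|\langle T\mathbf 1,\mathbf 1\rangle|\lesssim b^{-p}$. The remainder is

$$R_\eta=ME\,\partial_\eta\Delta+M\partial_\eta\tilde\chi.$$

By (23) and the preceding bounds,

$$d_0\lesssim K_1b^{-p}\big((1+\|\zeta\|)K_2+[\zeta]_0\big),\qquad d_1\lesssim K_1+[\tilde\chi]_0,\qquad\|(P-\gamma)\zeta\|\lesssim1+\ell\|\zeta\|.$$

Thus (9) gives $\|\zeta\|+[\zeta_{\mathcal N}]_0\lesssim K_1K_2b^{-p}(1+[\zeta]_0)$. Inserting this into (10) gives $[\zeta]_0\lesssim K_1+o(1)(1+[\zeta]_0)$. We conclude that

$$[\zeta]_0\lesssim K_1,\qquad\|\zeta\|+[\zeta_{\mathcal N}]_0\le\ell b^{-p},\qquad[\tilde\chi]_0=o(1).\tag{24}$$

*The step length.* We have

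$$\lambda_k=\lambda_{\max}\big((1+\Delta)^{1/2}H(1+\Delta)^{1/2}\big)=\max h_k+O(\ell b^{-p/2}).$$

By Lemma 7(ii), $\max h_k\ge1-O(b^{-p})$. This proves the assertions on $\lambda_k$ and $r_k$, so Lemma 7 applies to the next step.

*The next iterate.* Since $\Theta_{k+1}\le\Theta_k$, formulas (21) and (24) and Lemma 7(iii) give

$$|\Delta_{k+1}|\le(1-r)^p|\Delta_k|+O(rb^{-p}),$$

$$[\Delta_{k+1}]_0\le(1-r)^p[\Delta_k]_0+O(rK_1),$$

$$[\Delta_{k+1}]_{\Theta_{k+1}}\le(1-r)^p[\Delta_k]_{\Theta_k}+r\,o(1).$$

In the last line we used $[\zeta]_\Theta\lesssim b^{-p}[\zeta]_0+[\zeta_{\mathcal N}]_0$. These inequalities reproduce the last three bounds of (22) when $K_1$, $K_2/K_1$ and $b_0$ are large.

The last term of (21) has operator norm $O(r\ell^2b^{-p})$. Iterating (21) and using Lemma 7(iii), we obtain

$$\|\Delta_{k+1}\|\lesssim(\log b_{k+1})^3\,b_{k+1}^{-2p}\Big(1+\sum_{j\le k}r_jb_j^{p}\Big)\lesssim(\log b_{k+1})^3\,b_{k+1}^{-p}.$$

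Here we used $r_jb_j^p\lesssim b_{j+1}^p-b_j^p$. For large $b_0$, this gives the first bound of (22). □

We now fix $b_0$, and with it the constants $\tau_*$ and $T_*$ of Sect. 4.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\varepsilon_k$ be the limiting errors of Theorem 2.*

(i) *There is a constant $K=K(\gamma)$ such that every sequence of fractions obeying the rule of Sect. 4 satisfies*

$$\prod_{j<k}(1-\tau_j)\le\varepsilon_k\le K\prod_{j<k}(1-\tau_j)\qquad(k\ge0).$$

*In particular, use $\tau_*$ in the initial phase and $1/2$ afterwards. For each fixed $\varepsilon\in(0,1)$, the number of iterations needed to reach $\varepsilon_k^{(n)}\le\varepsilon$ is $\log_2(1/\varepsilon)+O_\gamma(1)$ with high probability.*

(ii) *There is an absolute constant $\nu_0>0$ with the following property. If the initial phase is followed by a constant fraction $\tau\in(1/2,1/2+\nu_0]$, then*

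$$1-\tau<\liminf_{k\to\infty}\varepsilon_k^{1/k}\le\limsup_{k\to\infty}\varepsilon_k^{1/k}<1.$$

*Proof* During the initial phase, $\varepsilon_k\le1$ and $\prod(1-\tau_j)\ge e^{-2(T_*+1)}$. We may therefore keep the restarted index. By (8), Lemma 9 and Lemma 7(ii),

$$\varepsilon_k\asymp b_k^{-2}\operatorname{tr}(w_k1_{\{Z<0\}})\asymp b_k^{-2}\asymp\prod_{j<k}(1-r_j).\tag{25}$$

Proof of (i). The lower bound follows from (3). Since $\lambda_k\ge1-O(b_k^{-p/3})$ and $\tau_k\le1/2$, we have $(r_k-1/2)_+\lesssim b_k^{-p/3}$. For $p$ small, Lemma 7(i) then gives $o_k\lesssim b_k^{-p/3}$. Hence $\lambda_k=1+O(b_k^{-p/3})$, and

$$|\tau_k-r_k|\lesssim r_kb_k^{-p/3}\lesssim b_k^{-p/3}-b_{k+1}^{-p/3}.$$

These errors have a bounded sum, so (25) gives the upper bound. The iteration count follows from Theorem 2.

Proof of (ii). Write $\tau=1/2+\nu$. By Lemmas 7(i) and 9, the $r_k$ are bounded away from zero. Thus $b_k\to\infty$, and (25) gives the last inequality. The same lemmas give $r_k=\tau+O(\nu^2)$ for all large $k$, with an absolute constant.

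Take a large index $i$, and follow (18) at the spectral value $Z<0$ for which $z_i^{-2}=6\nu$. When $|z_k|\ge1$, the index $k$ is also large, and $x^2=w^2/z^2$ gives

$$\beta_k=z_k^{-2}-4\nu+O(|w_k-1|+z_k^{-4}+\nu^2).\tag{26}$$

By Lemma 7(ii), for small $\nu_0$ there is an absolute $R$ such that $|\beta_k|\le1/10$ when $|z_k|\ge R$. At each step, $z_k^{-4}$ is multiplied by at least $1/5$. So $|w_k-1|=O(z_k^{-4})$ along this orbit, with an absolute constant.

Since $z_{i+1}^{-2}=3\nu+O(\nu^2)$, (26) now provides an absolute $R'$ such that, for small $\nu_0$,

$$\beta_k\ge\nu\quad(k\le i,\ |z_k|\ge R'),\qquad\beta_{i+1}\le-\nu/2.$$

The number of these indices is bounded in terms of $\nu$.

For $|z_k|<R'$, the value $x_k$ is bounded away from zero. By (18), after decreasing $\nu_0$, the same is true of $\beta_k$, which is positive. Moreover, $\beta_k\ge1-O(|z_k|)$, and $|z_k|$ grows geometrically. The product of these earlier factors is therefore bounded below independently of $i$.

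As $w_0\to0$ when $i\to\infty$, we obtain

$$w_{i+2}-1=(w_0-1)\prod_{k\le i+1}\beta_k\ge c_3(\nu)>0.$$

Hence $\max h_{i+2}\ge1+c_3(\nu)/10$ for all large $i$. Lemma 9 gives $\limsup r_k<\tau$, and (25) completes the proof. □

## 6 A special case of problem (P)

Suppose that $X$ and all the data are diagonal, so that (P) is a linear program. In [14], this case admits a less restrictive step size rule. For random data and a fixed number of iterations, it turns out to be the harder case.

We identify diagonal matrices with vectors and write $|v|_1=n^{-1}\sum|v_i|$. We use Kashin's theorem [13, Ch. 6]: for $\beta<1$ there is a $c_\beta>0$ such that, with high probability, $|v|_1\ge c_\beta|v|$ on a uniformly random subspace of $\mathbb R^n$ of dimension at most $\beta n$.

**Theorem 4** *Let $A_1=I$, and let $C,A_2,\dots,A_m$ be diagonal with independent standard normal entries, where $m/n\to\gamma\in(0,1)$. For any fixed fractions in $(0,1)$ and every fixed $k$, we have $\varepsilon_k^{(n)}\to1$ in probability.*

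*Proof* Normalize $C$ as in Sect. 2. Its empirical distribution tends to the standard normal law, and its empirical fourth moment is bounded with high probability.

We prove by induction that $|x_k-1|\to0$. The coordinates of $x=x_k$ are at least $\prod_{j<k}(1-\tau_j)$. Let $D=D(x)$ and $v=D+C\in L$. Kashin's theorem gives $|v|\lesssim|v|_1\le|x|\,|v/x|$. By (1),

$$|v/x|^2=\langle C(x^{-2}-1),v\rangle=o(1)|v|,$$

because $x^{-2}-1$ is bounded and tends to zero in mean square. Hence $|D+C|\to0$.

The empirical distribution of $-D/x$ therefore tends to the normal law, and its largest coordinate tends to infinity. Thus $\rho(x_k)\to0$, which completes the induction. In particular, $f(x_k)\to0$.

Let $S\in C+L^\perp$, $S\ge0$, be an optimal dual slack, so that $f^*=-\operatorname{tr}S$. The traceless part of $\mathbb RC+L^\perp$ is distributed as the traceless part of a uniformly random subspace of dimension $m+1$. By Kashin's theorem,

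$$2\operatorname{tr}S\ge|S-\operatorname{tr}S|_1\gtrsim|S-\operatorname{tr}S|\ge\langle S,C\rangle=1.$$

So $f^*$ stays away from $f(I)=0$, and the relative error tends to one. □

## 7 Comparison with numerical experiments

We have made no new computations. The tests reported in [14, Table 3] use the step length

$$\min\Big\{\frac{mn}{\ln(k+2)\,\|S_kX_k\|\,\|S_k\|},\ \frac12\rho(X_k)\Big\},\qquad S_k=-X_k^{-1}D(X_k)X_k^{-1}.$$

Under our assumptions, take the entries of the original matrix $C$ to have variance of order one. For fixed $k$, the proof of Theorem 2 gives

$$\|X_k\|=O(1),\qquad\|S_k\|=O(\sqrt n),\qquad\rho(X_k)=O(n^{-1/2})$$

with high probability. The first term in the minimum is then at least of order $n^2$, so it is inactive.

For any fixed number of iterations, the tested rule thus agrees with (2) for $\tau_k=1/2$, and Theorem 2 shows that its errors have limits independent of the dimension. The reported counts have the form $\log_2(1/\varepsilon)+O(1)$ given by Theorem 3(i). However, those tests use uniform rather than Gaussian entries and have no initial phase, so Theorem 3 does not cover them literally.

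## 8 Concluding remarks

On large Gaussian SDPs with $m/N\to\gamma\in(0,1)$, the affine scaling direction reduces the error as fast as any direction could with the same fractions, up to a constant factor. This requires an initial phase of short steps and fractions at most $1/2$ afterwards. Slightly above $1/2$, the recursion (18) overshoots near the zero of $Z$, and the overshoot shortens every sufficiently late step.

We have not proved the rate for $\tau=1/2$ from the first iteration, and our constants $\tau_*$ and $T_*$ are not explicit. We also do not treat accuracies that shrink with $n$, so the results do not assert convergence on a fixed instance. These questions, and the extension to non-Gaussian data, remain open.
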